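\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}

\title{Shor's relaxation is asymptotically optimal for\\ random box-constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a dense quadratic function with Gaussian coefficients over a box $[\ell,u]^n$. On instances of moderate size, adding the McCormick and Triangle inequalities to Shor's relaxation closes almost all of its gap. We prove that this effect disappears as $n$ grows, and that no other relaxation of subexponential size can restore it. We first compute the limit of Shor's bound and show that it misses the optimum by a constant factor. We then consider spatial branch-and-bound with $e^{o(n)}$ nodes, arbitrary splits of the ranges, and at each node any linear or semi-definite relaxation of size $e^{o(n)}$ derived from the current ranges. With high probability, such a method closes a vanishing fraction of Shor's gap. The exponential threshold is optimal. As a special case, the sum-of-squares hierarchy needs degree $\Omega(n)$ to improve on the spectral bound for the Sherrington--Kirkpatrick model.
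\end{abstract}

\section{Introduction}

This paper is about the cost of certifying lower bounds for the most basic non-convex quadratic program,
\[
(P)\qquad z_{\rm opt}=\min\big\{\langle Q,xx^T\rangle+c^Tx\;:\;\ell\le x_i\le u,\ i=1,\dots,n\big\}.
\]
Solvers for $(P)$ are usually compared on instances with independent random coefficients. We take the Gaussian version of this model. The numbers $\ell<u$ are fixed, and $Q$ is symmetric with independent entries $Q_{ij}\sim N(0,1)$ for $i<j$ and $Q_{ii}\sim N(0,2)$. The vector $c$ is arbitrary with $\|c\|\le n^{3/4}$, which allows entries of the same order as those of $Q$. The optimal value is then of order $n^{3/2}$.

Exact methods replace $xx^T$ by a matrix variable $Y$ and relax the equation $Y=xx^T$. Shor's relaxation keeps the set
\[
\W=\big\{(x,Y)\;:\;Y\succeq xx^T,\quad Y_{ii}\le(\ell+u)x_i-\ell u\ \text{ for all } i\big\},
\]
and we write $z_{\rm Shor}$ for the minimum of $\langle Q,Y\rangle+c^Tx$ over $\W$. It is commonly strengthened by the McCormick (RLT) inequalities and by the Triangle inequalities of \citet{Pad89}; see \citet{BL09}. The resulting bound is exact on nearly all standard instances with up to 60 variables \citep{Ans12}. \citet{Lam20} derives General Triangle inequalities from arbitrary ranges, so that they tighten as the boxes of a branch-and-bound tree shrink. Within a quadratic convex reformulation, she reports a large reduction in the number of nodes. It is natural to ask how far this approach can go. Do inequalities derived from the ranges keep closing the gap on large instances, possibly after passing to more than three variables and with the help of branching?

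Most negative results concern specially constructed instances, for example the gaps of \citet{ZW26} and the lower bounds of \citet{DDM23} and \citet{She26} on trees and cutting-plane proofs. The same holds for the bounds of \citet{LRS15} on arbitrary semi-definite formulations. These have recently been made exponential, for combinatorial problems, by \citet{KL26} and \citet{PP26}. Random instances of $(P)$ have been studied on the symmetric box $[-1,1]^n$, where $(P)$ is the Sherrington--Kirkpatrick model. There Shor's bound is asymptotically the eigenvalue bound \citep{MS16}. So is the sum-of-squares bound of degree $4$ \citep{KB21,MRX20}, and that of degree $n^{\delta}$ for a small $\delta>0$ \citep{GJJPR20}, which is the strongest earlier result that we know of. \citet{BKW20} give conditional evidence that nearly exponential time is needed to do better. On the unit box the eigenvalue bound is not the right benchmark, and to our knowledge even the limit of Shor's bound had not been determined.

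We answer the question for every box $[\ell,u]^n$. \emph{To improve Shor's bound by $\eps n^{3/2}$, either the tree or the relaxations must have size $e^{\Omega(n)}$, although Shor's gap is itself of order $n^{3/2}$.} Section~\ref{sec:schemes} defines the class of methods. It includes Lambert's algorithm, all valid inequalities on $o(n)$ variables, and $o(n)$ levels of the RLT and Lasserre hierarchies, recomputed at every node. In Section~\ref{sec:shor} we identify the limit of Shor's bound and separate it from the optimum. Section~\ref{sec:hide} contains the main new argument. It shows that a non-negative polynomial of small linear degree in the data cannot be large on all the instances in which a vertex of the box nearly attains this limit. In Section~\ref{sec:relax} we combine this with a rank inequality of \citet{PP26} to treat all relaxations of subexponential size. Section~\ref{sec:branch} adds branching and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conc} concludes.

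\section{Bounding schemes derived from the ranges}\label{sec:schemes}

A convex set has \emph{size at most $S$} if it is an affine image of an affine section of the cone of positive semi-definite matrices of order $S$. Auxiliary variables and equations are free, a linear inequality counts for one, and sizes add under intersection. For instance $\W$ has size at most $2n+1$. A \emph{face} of $[\ell,u]^n$ is obtained by fixing some coordinates to $\ell$ or $u$. Their number is its codimension.

\begin{definition}
A \emph{bounding scheme of size $S$} assigns to each face $F$ a set $R(F)$ of size at most $S$ that contains $(x,xx^T)$ for every vertex $x$ of $F$. These sets do not depend on $Q$ or $c$.

A \emph{tree} is obtained from $[\ell,u]^n$ by repeatedly splitting a box into the parts $x_i\le t$ and $x_i\ge t$. It is \emph{based on the scheme} if the lower bound attached to each leaf $B$ is at most
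\[
\inf\{\langle Q,Y\rangle+c^Tx:(x,Y)\in R(F)\}\qquad\text{for every face }F\subseteq B .
\]
The bound \emph{certified} by the tree is the smallest bound attached to a leaf.
\end{definition}

The splits may depend on the instance in any way. The condition on the leaves expresses that the relaxation of a box is no stronger than the relaxation of a face inside it. Nothing is required of leaves that contain no vertex. A range reduction justified by the relaxation is a split in which one part becomes a leaf.

\begin{proposition}\label{prop:cover}
For each $k\ge3$ there is a scheme of size $\sum_{i\le 2k}\binom ni$ with the following property. A tree is based on it whenever its leaves are bounded by any combination of:
\begin{enumerate}[(i)]
\item Shor's relaxation and any quadratic inequalities in at most $k$ variables valid on the leaf, in particular the McCormick and General Triangle inequalities;
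\item the RLT and Lasserre relaxations of order $k$ of the leaf;
\item a convex reformulation $\langle S_0,xx^T\rangle+\langle Q-S_0,Y\rangle+c^Tx$ of the objective, where $S_0\succeq0$ may depend on the instance and on the leaf.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the linear functionals $L$ on functions of degree at most $4k$ on the vertices of $F$ such that $L(1)=1$ and $L(f^2)\ge0$ whenever $\deg f\le 2k$. Let $R(F)$ be the set of their moments $(L(x),L(xx^T))$. It has the stated size. Let $B\supseteq F$, let $g\ge0$ on $B$ depend on at most $k$ variables, and let $\deg f\le k$. On the vertices of $F$ the function $\sqrt g$ has degree at most $k$, so $L(gf^2)\ge0$. All constraints in (i) and (ii) are of this form. Finally, the function in (iii) is at most $\langle Q,Y\rangle+c^Tx$ when $Y\succeq xx^T$.
\end{proof}

We now fix the normalization used in the proofs. After multiplying $x$ by a constant, the box is $[\mu-1,\mu+1]^n$ with $\mu=|\ell+u|/(u-\ell)$. The unit box gives $\mu=1$ and the symmetric box gives $\mu=0$. We put $G=-Q/\sqrt n$, call a matrix with this law a \emph{GOE matrix}, and define for non-empty $R\subseteq\W$
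\[
V_R(G)=\tfrac1n\sup\{\langle G,Y\rangle:(x,Y)\in R\}.
\]
The infimum of the objective over $R$ is $-n^{3/2}V_R(G)+O(n^{5/4})$. Norms are Euclidean for vectors and operator norms for matrices. On $\W$ we have $Y\succeq0$ and $\operatorname{tr}Y\le(\mu+1)^2n$, so $V_R$ is $(\mu+1)^2$-Lipschitz. By Gaussian concentration,
\begin{equation}\label{eq:conc}
\Pr\big(|V_R(G)-\E V_R(G)|\ge\eps\big)\le2\exp\Big(-\frac{\eps^2n}{4(\mu+1)^4}\Big).
\end{equation}
Also $\Pr(\|G\|\ge3)\le e^{-\Omega(n)}$. See \citet{Ver18} for these and the other standard tail bounds below. We also use that a polynomial $P$ of degree at most $D$ in Gaussian variables, or in independent uniform signs, satisfies \citep[Chapters 9 and 11]{OD14}
\begin{equation}\label{eq:hyper}
\|P\|_2\le e^{D}\|P\|_1 .
\end{equation}
``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\section{Computing the limit of Shor's bound}\label{sec:shor}

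The limit is given by four scalar equations. Equations of this type were derived non-rigorously for other semi-definite programs by \citet{JMR16}. For $p\in(0,1]$, $\kappa\ge0$ and $w\in\R$, define $\tau(w)>0$ and $s(w)\in(-1,1)$ by
\[
\frac p{\tau^2}+\frac{w^2}{(\kappa+\tau)^2}=1,\qquad s=\frac w{\kappa+\tau}.
\]
Then $1-s^2=p/\tau^2$ and $w=\kappa s+\sqrt p\,s(1-s^2)^{-1/2}$. By differentiation, $s$ is odd and $0<s'\le1/\tau$, with strict inequality for $w\ne0$. The function $\tau$ is even, $1$-Lipschitz, increasing in $|w|$ and at least $\sqrt p$. With $Z\sim N(0,1)$ and $W=\sqrt q\,Z+\chi\mu$, the equations are
\begin{equation}\label{eq:fixed}
\E\,\tau(W)^{-2}=1,\quad q=\E(\mu+s(W))^2,\quad\chi=\E\,s'(W),\quad\kappa=\E\,\tau(W)^{-1}-\chi .
\end{equation}
Given a solution, we set
\[
\varphi(z)=\mu+s(\sqrt q\,z+\chi\mu),\quad a(z)=\frac1{\tau(\sqrt q\,z+\chi\mu)},\quad\bar a=\E\,a(Z)=\chi+\kappa,\quad\lambda(z)=\bar a+\frac1{a(z)},
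\]
and
\begin{equation}\label{eq:v}
v=v(\mu)=2q\chi+2p\bar a>0 .
\end{equation}

\begin{proposition}\label{prop:fixed}
For every $\mu\ge0$, system \eqref{eq:fixed} has a solution with $p\in(0,1]$, $q\ge\mu^2$ and $\chi,\kappa\in[0,1]$ such that:
\begin{enumerate}[(i)]
\item $\E\varphi(Z)^2=q$, $\ \E\varphi'(Z)=\chi\sqrt q$, $\ \E a(Z)^2=1$ and $1-(\varphi-\mu)^2=pa^2$;
\item $\sqrt q\,z+\chi\varphi(z)=\lambda(z)(\varphi(z)-\mu)$ for all $z$;
\item $\E\varphi'(Z)^2<q$ if $\mu>0$;
\item $\E[a(Z)\zeta^2]\le\bar a$ for every $\zeta\sim N(0,1)$ that is jointly Gaussian with $Z$.
\end{enumerate}
For $\mu=0$ it gives $v=2$.
\end{proposition}

\begin{proof}
For $\mu=0$ take $(p,q,\chi,\kappa)=(1,0,1,0)$. Then $\varphi=0$ and $a=1$, and all claims are immediate.

Let $\mu>0$ and $(q,\chi,\kappa)\in[\mu^2,(\mu+1)^2]\times[0,1]^2$. The quantity $\E\tau(W)^{-2}$ is continuous and strictly decreasing in $p$. It is less than $1$ at $p=1$. It tends to infinity as $p\downarrow0$, because $\tau(w)$ decreases to $\max(|w|-\kappa,0)$. So the first equation determines $p\in(0,1)$ as a continuous function of $(q,\chi,\kappa)$. Since $s$ is odd and increasing, $\E s(W)\ge0$. Moreover $0\le\E s'(W)\le\E\tau(W)^{-1}\le1$. Hence the right-hand sides of the other three equations map $[\mu^2,(\mu+1)^2]\times[0,1]^2$ continuously into itself, and Brouwer's theorem gives a solution.

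Claims (i) and (ii) restate the definitions, and (iii) follows from $s'<1/\tau$ almost everywhere. For (iv), if $\zeta$ has correlation $\rho$ with $Z$, then $\E[a(Z)\zeta^2]=\bar a+\rho^2\E[a(Z)(Z^2-1)]$. The superlevel sets of $a$ are intervals centred at $z_0=-\chi\mu/\sqrt q$, and $|z_0|\le1$. On such an interval,
\[
\int_{z_0-b}^{z_0+b}(z^2-1)e^{-z^2/2}\,dz=2e^{-(z_0^2+b^2)/2}\big(z_0\sinh(z_0b)-b\cosh(z_0b)\big)\le0,
\]
since $z_0\tanh(z_0b)\le z_0^2b\le b$. Thus $\E[a(Z)(Z^2-1)]\le0$.
\end{proof}

We fix one such solution. Theorem~\ref{thm:main} will show that $v$ does not depend on the choice. We construct the $x$-part of a nearly optimal solution of Shor's relaxation by the iteration of \citet{Bol14}. Its behaviour is described by the following result, known as state evolution \citep{BM11,BMN20}.

\begin{fact}\label{fact:se}
Let $\{1,\dots,n\}$ be partitioned into blocks $I_1,\dots,I_b$ with $|I_r|/n\to\pi_r>0$. Let $f_1,\dots,f_b$ be Lipschitz functions with $\sum_r\pi_r\E f_r(Z)^2=1$, and let $f$ act on $\R^n$ by applying $f_r$ to each coordinate in $I_r$. Let $G$ be a GOE matrix, let $z^0\sim N(0,I)$ be independent of $G$, and define
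\[
z^{t+1}=Gf(z^t)-\Big(\sum_r\pi_r\E f_r'(Z)\Big)f(z^{t-1}),\qquad f(z^{-1}):=0 .
\]
For fixed $k$, the empirical law of $(z_i^0,\dots,z_i^k)$ on each block converges in probability, in the quadratic Wasserstein distance, to the law of a centred Gaussian vector $(Z^0,\dots,Z^k)$. Here $Z^0\sim N(0,1)$ is independent of the other coordinates, and $\E Z^{t+1}Z^{t'+1}=\sum_r\pi_r\E f_r(Z^t)f_r(Z^{t'})$.
\end{fact}

For $\mu>0$ we use one block and $f=\varphi/\sqrt q$. With $m^t=\varphi(z^t)$ and $m^{-1}=0$, the iteration reads $Gm^t=\sqrt q\,z^{t+1}+\chi m^{t-1}$. We stop it at an index $k$ and put
\[
z=z^k,\quad m=m^k,\quad a_i=a(z_i),\quad\lambda_i=\lambda(z_i),\quad\Lambda=\operatorname{diag}(\lambda_i).
\]
Let $\Pi$ be the orthogonal projection onto $\{m^0,\dots,m^k\}^\perp$, and let $G_*=G-\Pi G\Pi$. Let $T$ be the linear map with $T\Pi=0$ and $Tm^t=\sqrt q\,z^{t+1}$ for $t\le k$. All these objects are functions of the \emph{history} $(z^0,\dots,z^{k+1})$. The history reveals only the products of $G$ with the successively chosen vectors $m^t$. Hence, given the history,
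\begin{equation}\label{eq:cond}
G\ \text{ has the law of }\ G_*+\Pi G'\Pi,\qquad G'\text{ an independent GOE matrix.}
\end{equation}
For $\mu=0$ we take $m=0$, $\Pi=I$, $G_*=T=0$, and the history is an independent vector $z\sim N(0,I)$.

\begin{lemma}\label{lem:amp}
For every $\eps>0$ there is $k$ such that, with high probability,
\[
\|Gm-\Lambda(m-\mu\one)\|\le\eps\sqrt n,\qquad|m^TGm-2q\chi n|\le\eps n,\qquad\|G_*\|\le6 .
\]
Moreover $\|G_*-T-T^T\|$ and $\|T^TT-(I-\Pi)\|$ tend to $0$ in probability.
\end{lemma}

\begin{proof}
We may assume $\mu>0$. The correlations $\rho_t=\E Z^tZ^{t+1}$ satisfy $\rho_0=0$ and $\rho_{t+1}=\psi(\rho_t)$, where the coefficients of the power series $\psi$ are the squared Hermite coefficients of $f$. Thus $\psi$ is increasing and convex on $[0,1]$, $\psi(1)=1$, and $\psi'(1)=\E\varphi'(Z)^2/q<1$. So $1-\rho_{t+1}\le\psi'(1)(1-\rho_t)$ and $\rho_t\to1$. For large $k$, the vector $Gm=\sqrt q\,z^{k+1}+\chi m^{k-1}$ is therefore within an arbitrarily small multiple of $\sqrt n$ of $\sqrt q\,z+\chi m$. The first two bounds follow from Proposition~\ref{prop:fixed}(i)--(ii), and the third from $\|G\|\le3$.

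If $(Z^0,\dots,Z^k)$ is non-degenerate, the variables $\varphi(Z^0),\dots,\varphi(Z^k)$ are linearly independent, because $\varphi$ is not constant. Then $(Z^0,\dots,Z^{k+1})$ is non-degenerate too. By induction, the Gram matrix of the vectors $m^t/\sqrt n$ has a positive definite limit. The vectors $Tm^t/\sqrt n$ have the same limiting Gram matrix, which gives the claim on $T^TT$.

The symmetric matrix $A=G_*-T-T^T$ satisfies $\Pi A\Pi=0$, so it suffices to show that $\|Am^t\|=o(\sqrt n)$ for $t\le k$. The vector $Am^t=\chi m^{t-1}-T^Tm^t$ lies in the span of $m^0,\dots,m^k$. For $t\ge1$, its inner product with $m^{t'}/n$ tends to
\[
\chi\,\E\varphi(Z^{t-1})\varphi(Z^{t'})-\sqrt q\,\E[Z^{t'+1}\varphi(Z^t)],
\]
which vanishes by Gaussian integration by parts. For $t=0$ the limit is $0$ by the independence of $Z^0$.
\end{proof}

The next proof shows that $\Lambda$ is an approximate dual solution. It applies a Gaussian comparison conditionally on the history, as in \citet{Cel24}.

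\begin{proposition}\label{prop:upper}
There is $\gamma>0$ such that for every $\eps>0$, with high probability,
\[
V_\W(G)\le v+\eps\qquad\text{and}\qquad\max_{x\in[\mu-1,\mu+1]^n}\tfrac1n\,x^TGx\le v-\gamma .
\]
\end{proposition}

\begin{proof}
Take $k$ from Lemma~\ref{lem:amp}. Write $\Gamma(x)=\sum_i\lambda_i(1-(x_i-\mu)^2)$ and $e=Gm-\Lambda(m-\mu\one)$. Expanding around $m$ gives
\begin{equation}\label{eq:lagr}
x^TGx=m^TGm+\Gamma(m)+2e^T(x-m)+(x-m)^T(G-\Lambda)(x-m)-\Gamma(x).
\end{equation}
We have $\Gamma(m)/n\to p\,\E[\lambda a^2]=2p\bar a$. So on the box the first three terms add up to at most $(v+5\eps+o(1))n$. We will prove that, with high probability,
\begin{align}
G-\Lambda&\preceq o(1)\,I,\label{eq:dual}\\
(x-m)^T(G-\Lambda)(x-m)-\Gamma(x)&\le-2\gamma n\quad\text{for all $x$ in the box},\label{eq:gap}
\end{align}
where $\gamma>0$ does not depend on $k$. Since $\eps$ is arbitrary, \eqref{eq:gap} gives the second claim. For the first, replace $xx^T$ by $Y$ in \eqref{eq:lagr}. On $\W$ the linearization of $\Gamma$ is non-negative, and that of $(x-m)(x-m)^T$ is positive semi-definite with trace at most $4n$. So \eqref{eq:dual} gives the first claim.

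\smallskip\noindent$\diamond$ \emph{Comparison.} Condition on the history and let $g\sim N(0,I)$. The increments of the process $y^TG'y$ have variance at most that of the increments of $2\|y\|g^Ty/\sqrt n$. Indeed, at two points $y,y'$ the difference of the variances is
\[
\tfrac2n\big[(\|y\|^2-\|y'\|^2)^2+2(\|y\|\|y'\|-y^Ty')^2\big].
\]
The Sudakov--Fernique inequality allows a common deterministic term \citep{Vit00}. In an expected supremum we may thus replace $y^T\Pi G'\Pi y$ by $2\|\Pi y\|g^T\Pi y/\sqrt n$. Over sets with $\|y\|\le2\sqrt n$ both suprema have fluctuations $O(\sqrt n)$, so it is enough to bound the second one with high probability. We have $\|g-\Pi g\|=O(1)$ in probability. By \eqref{eq:cond} and Lemma~\ref{lem:amp}, we may therefore replace $y^TGy$, at a cost $o(n)$, by
\[
2\sigma\,y^T\zeta,\qquad\text{where }\ \sigma=\frac{\|y\|}{\sqrt n},\quad\zeta=\frac{\sqrt n\,Ty+\|\Pi y\|\,g}{\|y\|}
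\]
(for $y=0$ take $\zeta=g$). The vector $\zeta$ is a combination of $z^1,\dots,z^{k+1},g$ with bounded coefficients, and $\|\zeta\|^2=(1+o(1))n$. By Fact~\ref{fact:se}, uniformly in $y$, the empirical law of $(z_i,\zeta_i)$ is within $o(1)$ of the law of a centred Gaussian pair with unit variances. Completing the square and using Proposition~\ref{prop:fixed}(iv),
\begin{equation}\label{eq:square}
2\sigma y^T\zeta-y^T\Lambda y=\sigma^2\sum_i(a_i\zeta_i^2-\bar a)-\sum_i\frac{(y_i-\sigma a_i\zeta_i)^2}{a_i}\le o(n)-\sum_i\frac{(y_i-\sigma a_i\zeta_i)^2}{a_i}.
\end{equation}
Taking the supremum over $\|y\|=\sqrt n$ proves \eqref{eq:dual}.

\smallskip\noindent$\diamond$ \emph{The gap.} Now let $y=x-m$ with $x$ in the box, so that $\sigma\le2$. Let $\delta\in(0,1]$ be the distance from $\varphi([-2,2])$ to $\{\mu-1,\mu+1\}$. Call $i$ \emph{central} if $|z_i|<2$ and $|\zeta_i|<\delta\sqrt p/8$. The corresponding Gaussian event has probability bounded below, whatever the correlation. So the proportion of central indices is at least a positive constant that depends only on $\mu$. For a central index, $|\sigma a_i\zeta_i|\le\delta/4$. If $|y_i|\ge\delta/2$, then $(y_i-\sigma a_i\zeta_i)^2/a_i\ge\sqrt p\,\delta^2/16$. Otherwise $|x_i-\mu|\le1-\delta/2$, and the $i$-th term of $\Gamma(x)$ is at least $\sqrt p\,\delta/2$. All terms of $\Gamma(x)$ are non-negative, so \eqref{eq:square} proves \eqref{eq:gap}.
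\end{proof}

\section{Hiding a good vertex from polynomials of low degree}\label{sec:hide}

On a typical instance no point of the box comes close to the value $v$. We now produce instances on which a vertex does, and which a given polynomial does not single out. The idea of rotating a matrix so that a vertex falls into a large, nearly optimal subspace is due to \citet{BKW20}. Their estimate concerns the mean of a polynomial under a planted law. Here we need a pointwise bound, for degrees linear in $n$, with a loss that is subexponential in the degree. We also need it for vertices whose coordinates are biased and have unequal variances.

The first lemma says that averaging over a random subspace strongly damps Hermite polynomials. We write $\He_k$ for the monic Hermite polynomials. The \emph{$k$-th chaos} is the span of the products $\He_\alpha=\prod_i\He_{\alpha_i}$ with $|\alpha|=k$, with the Gaussian $L^2$ norm.

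\begin{lemma}\label{lem:damp}
Let $h$ belong to the $k$-th chaos on $\R^n$, $k\ge1$. Let $X$ be an $n\times j$ standard Gaussian matrix, let $\theta$ be uniform on the unit sphere of $\R^j$, and put $H(X)=\E_\theta h(X\theta)$. For every even integer $\nu\ge2$ with $\nu k\le j$,
\[
\|H\|_\nu\le(C_0\nu k/j)^{k/4}\,\|h\|_2,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
If $k$ is odd then $H=0$. Let $k$ be even and $\|h\|_2^2=k!$. Then $h$ is the Wick polynomial of a symmetric $k$-tensor $A$ of Euclidean norm $1$. With independent copies $\theta^1,\dots,\theta^\nu$ of $\theta$, Wick's formula gives
\[
\E H^\nu=\sum_{M}A_M\;\E\prod_{\{i,i'\}\in M}\langle\theta^i,\theta^{i'}\rangle .
\]
Here $M$ runs over the pairings of the indices of $\nu$ copies of $A$ in which no pair lies within one copy. The product has one factor for each pair, $i$ and $i'$ being the copies it joins, and $A_M$ is the corresponding contraction. Merging the copies one at a time and using Cauchy--Schwarz gives $|A_M|\le1$. Each expectation on the right is non-negative, because every monomial in $\theta$ has non-negative mean. So $\E H^\nu$ is largest when all $A_M$ equal $1$, which happens for $h(x)=\He_k(x_1)$.

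In that case let $g$ be the first row of $X$, let $g'$ be an independent copy, and put $w=g+\mathrm ig'$. Since $\He_k(\langle g,\theta\rangle)=\E_{g'}(\sum_iw_i\theta_i)^k$,
\[
H=\frac{(k-1)!!}{j(j+2)\cdots(j+k-2)}\;\E_{g'}\Big(\sum_{i=1}^jw_i^2\Big)^{k/2}.
\]
The $w_i^2$ are independent, centred and sub-exponential. By Bernstein's inequality, their sum has $L^{\nu k/2}$ norm at most $\sqrt{C_0\nu kj}$ when $\nu k\le j$. We conclude with Jensen's inequality and $(k-1)!!\le\sqrt{k!}$.
\end{proof}

Fix a partition of $\{1,\dots,n\}$ into blocks of sizes $n_1,\dots,n_b$. A subscript $r$ denotes the part of a vector or matrix in block $r$. Let $\mathcal O=O(n_1)\times\dots\times O(n_b)$ be the group of block-diagonal orthogonal matrices, with its Haar probability measure. A \emph{$j$-frame} is an $n\times j$ matrix $U$ with $U_r^TU_r=n_rI_j$ for all $r$.

\begin{lemma}\label{lem:rotate}
Let $\pi_0,K>0$, $0<\eps\le1/4$ and $0<\delta\le\pi_0\eps^2/4$. There are $\alpha_0,C>0$ such that the following holds for large $n$ and $1\le D\le\alpha_0n$. Assume that:
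\begin{itemize}
\item $n_r\ge\pi_0n$ for all $r$, and $U$ is a $j$-frame with $j=\lfloor\delta n\rfloor$;
\item $\beta\in[-K,K]^n$ has independent coordinates of mean $0$ and variance $1$;
\item $\theta$ is uniform on the unit sphere of $\R^j$ and independent of $\beta$, and $\Pr((\theta,\beta)\in\mathcal A)\ge1/2$;
\item $P\ge0$ is a polynomial of degree at most $D$ on $\mathcal O$, with $\E P\le1$ and $\|P\|_2\le e^D$.
\end{itemize}
Then there are $O\in\mathcal O$ and $(\theta,\beta)\in\mathcal A$ with
\[
\|OU\theta-\beta\|\le9\eps\sqrt n\qquad\text{and}\qquad P(O)\le12\exp(CD^{3/2}n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $W_r$ have the law of $(X_r^TX_r/n_r)^{1/2}$, with $X_r$ standard Gaussian of format $n_r\times j$. Take the $W_r$, $\theta$, $\beta$ and a Haar element $O$ independent. By the polar decomposition, the matrix $X$ with blocks $O_rU_rW_r$ is standard Gaussian. Put $\xi_r=U_rW_r\theta$, so that $O\xi=X\theta$.

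\smallskip\noindent$\diamond$ \emph{A harmonic polynomial.} For fixed $\xi$ and unit vectors $\omega_r\in\R^{n_r}$, let $\Phi_\xi(\omega)\ge0$ be the average of $P$ over the coset
\[
\{O\in\mathcal O:\ O_r\xi_r=\|\xi_r\|\,\omega_r\text{ for all }r\}.
\]
This is a polynomial of degree at most $D$ in $\omega$. Indeed, averaging $O_r^{\otimes k}$ over the coset composes it with the projection onto the tensors fixed by the stabilizer of $\xi_r$. By the first fundamental theorem for the orthogonal group, these tensors are spanned by products of copies of $\xi_r$ and of the identity. The matrix $O_r$ maps them to the same products of $\|\xi_r\|\omega_r$ and of the identity.

Let $K_{r,k}$ be the reproducing kernel of the spherical harmonics of degree $k$ in $\R^{n_r}$, for the uniform probability measure. We extend it as a polynomial that is homogeneous of degree $k$ in each argument. On the product of the spheres,
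\begin{equation}\label{eq:Phi}
\Phi_\xi(w)=\sum_{k_1+\dots+k_b\le D}\E_O\Big[P(O)\prod_rK_{r,k_r}\Big(\frac{O_r\xi_r}{\|\xi_r\|},w_r\Big)\Big].
\end{equation}
We use \eqref{eq:Phi} to define $\Phi_\xi$ on all of $\R^n$. It is harmonic in each block. We will evaluate it at the random point
\[
w_r=(1-\eps^2)\,\|\xi_r\|\,\beta_r/n_r .
\]

\smallskip\noindent$\diamond$ \emph{Its mean.} By homogeneity, $\E\Phi_\xi(w)=\sum_{k=0}^D\E[P(O)h_k(X\theta)]$, where
\[
h_k(x)=\sum_{k_1+\dots+k_b=k}\E_\beta\prod_r\Big(\frac{1-\eps^2}{n_r}\Big)^{k_r}K_{r,k_r}(x_r,\beta_r).
\]
Let $L_k=\sum_{|\alpha|=k}\E[\He_\alpha(\beta)]\He_\alpha/\alpha!$. It represents the functional $h\mapsto\E h(\beta)$ on the $k$-th chaos. Consider the polynomials that are harmonic and homogeneous of degree $k_r$ in each block $r$. For the different $(k_1,\dots,k_b)$ of sum $k$, they form orthogonal subspaces of the $k$-th chaos. The Gaussian reproducing kernel of such a subspace is $\prod_rK_{r,k_r}/M_r$, with $M_r=n_r(n_r+2)\cdots(n_r+2k_r-2)$. Hence each term of $h_k$ is the projection of $L_k$ onto one of these subspaces, multiplied by $\prod_rM_r((1-\eps^2)/n_r)^{k_r}$. This factor is at most $1$ if $2D\le\eps^2\pi_0n$. Therefore $\|h_k\|_2\le\|L_k\|_2$.

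We have $\E\He_1(\beta_i)=\E\He_2(\beta_i)=0$, and Cram\'er's inequality gives $\He_t(x)^2\le2\,t!\,e^{x^2/2}$. So for $0<\eta\le1/2$,
\begin{equation}\label{eq:gen}
\sum_k\eta^k\|L_k\|_2^2=\prod_{i=1}^n\Big(1+\sum_{t\ge3}\eta^t\,\frac{(\E\He_t(\beta_i))^2}{t!}\Big)\le\exp\big(4e^{K^2/2}\eta^3n\big).
\end{equation}
For $1\le k\le D$ take $\nu=2\lceil D/k\rceil$, so that $\nu k\le4D\le j$ if $\alpha_0$ is small. Interpolation between $L^1$ and $L^2$ gives $\|P\|_{\nu/(\nu-1)}\le e^{2D/\nu}\le e^k$. Since $\theta$ is independent of $(O,X)$, H\"older's inequality and Lemma~\ref{lem:damp} give
\[
\big|\E[P(O)h_k(X\theta)]\big|\le(C_1D/j)^{k/4}\|L_k\|_2,\qquad C_1=4e^4C_0 .
\]
This also holds for $k=0$. We apply \eqref{eq:gen} with $\eta=4(C_1D/j)^{1/2}$, which is at most $1/2$ for small $\alpha_0$, and obtain
\begin{equation}\label{eq:mean}
\E\Phi_\xi(w)\le\sum_k2^{-k}\eta^{k/2}\|L_k\|_2\le2\exp(CD^{3/2}n^{-1/2}).
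\end{equation}

\smallskip\noindent$\diamond$ \emph{Returning to the spheres.} Let $\mathcal E$ be the event that $1-2\eps^2\le\|w_r\|<1$ for all $r$. The variable $\|\xi_r\|^2$ is chi-squared with $n_r$ degrees of freedom, and $\|\beta_r\|^2$ is a sum of bounded independent variables of mean $1$. So $\Pr(\mathcal E^c)\le e^{-\alpha_1n}$, with $\alpha_1>0$ independent of $\alpha_0$. By Cauchy--Schwarz in \eqref{eq:Phi},
\[
\Phi_\xi(w)^2\le e^{2D}\binom{n+D}D\max(1,\|w_1\|,\dots,\|w_b\|)^{2D},
\]
and $\E\|w_r\|^{2D}\le(2K^2)^D$. For small $\alpha_0$ this yields $\E\Phi_\xi(w)^2\le e^{\alpha_1n}$, whence $\E[|\Phi_\xi(w)|;\mathcal E^c]\le1$.

On $\mathcal E$, draw unit vectors $\omega_r$ independently from the harmonic measures seen from the points $w_r$. The conditional mean of $\Phi_\xi(\omega)$ is $\Phi_\xi(w)$. So by \eqref{eq:mean},
\[
\E[\Phi_\xi(\omega);\mathcal E]\le3\exp(CD^{3/2}n^{-1/2}).
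\]
The conditional mean of $\omega_r$ is $w_r$, so that of $\|\omega_r-w_r\|^2$ is $1-\|w_r\|^2\le4\eps^2$. Hence $\sum_rn_r\|\omega_r-w_r\|^2\le9\eps^2n$ with conditional probability at least $5/9$. With high probability we also have $\|W_r-I\|\le2\sqrt{j/n_r}\le\eps$ for all $r$. These two events, together with $\mathcal E$ and $(\theta,\beta)\in\mathcal A$, hold with probability at least $1/4$. Since $\Phi_\xi(\omega)\ge0$, one such outcome has $\Phi_\xi(\omega)\le12\exp(CD^{3/2}n^{-1/2})$. Choose $O$ in the corresponding coset with $P(O)\le\Phi_\xi(\omega)$.

For this outcome, $\|\xi_r\|/\sqrt{n_r}\in[1-\eps,1+\eps]$, and then $\|w_r\|<1$ gives $\|\beta\|\le2\sqrt n$. In the sequence
\[
OU\theta,\qquad O\xi,\qquad(\sqrt{n_r}\,\omega_r)_r,\qquad(\sqrt{n_r}\,w_r)_r,\qquad\beta,
\]
the consecutive distances are at most $\eps\sqrt n$, $\eps\sqrt n$, $3\eps\sqrt n$ and $4\eps\sqrt n$.
\end{proof}

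The exponent $3/2$ comes from the two moments that $\beta_i$ shares with a Gaussian variable. What matters later is that it exceeds $1$. We next find a frame that is nearly optimal for a prescribed profile of variances.

\begin{lemma}\label{lem:frame}
Suppose that $n_r/n\to\pi_r>0$. Let $d_1,\dots,d_b>0$ satisfy $\sum_r\pi_rd_r^2=1$, put $\bar d=\sum_r\pi_rd_r$, and let $\Delta$ be the diagonal matrix equal to $d_r$ on block $r$. Let $\eps>0$ and let $\delta>0$ be small enough. With high probability, a GOE matrix $G'$ admits a $\lfloor\delta n\rfloor$-frame $U$ such that
\[
\Pr\nolimits_\theta\big((\Delta U\theta)^TG'(\Delta U\theta)\ge(2\bar d-\eps)n\big)\ge3/4 .
\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:se} with $f_r(y)=d_ry$. The iterates satisfy $G'\Delta y^t=y^{t+1}+\bar d\,\Delta y^{t-1}$, and their limits are independent standard Gaussian variables. For $y=t_0^{-1/2}\sum_{t=1}^{t_0}y^t$ we get, in probability,
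\[
\|y_r\|^2/n_r\to1,\qquad(\Delta y)^TG'(\Delta y)/n\to2\bar d\,(1-1/t_0).
\]
Fix $t_0$ so that the last limit exceeds $2\bar d-\eps/4$. With high probability, $\|G'\|\le3$ and $G'$ is such that both relations hold up to $o(1)$ with probability at least $3/4$ over $y^0$. Fix such a $G'$. Then $y=Ay^0$, where $\|A\|\le K_0$ for a constant $K_0$ that depends only on $t_0$ and the $d_r$.

We choose the $j=\lfloor\delta n\rfloor$ columns of $U$ one by one. The block parts of the previous columns span a space of dimension at most $b\delta n$. With probability at least $1/2$ over $y^0$, the projection of $y$ onto this space has squared norm at most $2K_0^2b\delta n$. Take a $y$ that has this property and satisfies the two relations above. Subtract the projection, and rescale block $r$ to norm $\sqrt{n_r}$. This moves $y$ by $(O(\sqrt\delta)+o(1))\sqrt n$, and the result is the next column.

For small $\delta$, the matrix $N=U^T\Delta G'\Delta U/n$ then has diagonal entries at least $2\bar d-\eps/2$, and $\|N\|\le3\max_rd_r^2$. The variable $\theta^TN\theta$ has mean $\operatorname{tr}N/j$ and variance $O(1/j)$. The claim follows from Chebyshev's inequality.
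\end{proof}

Fix $\eps\in(0,1/4]$ and the index $k$ of Lemma~\ref{lem:amp}. Call a sequence of histories, with $n\to\infty$, \emph{typical} if the three bounds displayed in that lemma hold and the empirical law of $z$ converges to $N(0,1)$.

\begin{proposition}\label{prop:hide}
There are $C_\mu>0$ depending only on $\mu$, and $\alpha_0,C>0$ depending only on $\mu$ and $\eps$, such that the following holds for large $n$ along every typical sequence. Let $\mathcal P$ be the open set of symmetric matrices $A$ such that
\[
x^T\big(G_*+(1-\eps)\Pi A\Pi\big)x>(v-C_\mu\eps)\,n\quad\text{for some vertex $x$ of the box.}
\]
Let $P$ be a non-negative polynomial of degree at most $D$ on the symmetric matrices, with $1\le D\le\alpha_0n$ and $P\ge1$ on $\mathcal P$. Then, for a GOE matrix $G'$,
\[
\E P(G')\ge\tfrac1{48}\exp(-CD^{3/2}n^{-1/2}).
\]
\end{proposition}

\begin{proof}
$\diamond$ \emph{The blocks.} Partition $\R$ into intervals $J_1,\dots,J_b$ of positive length. We require that the two unbounded ones have total Gaussian measure less than $\eps^2$, and that $\sup a\le(1+\eps)\inf a$ on each bounded one. Block $r$ consists of the indices $i$ with $z_i\in J_r$. Put $\pi_r=\Pr(Z\in J_r)$ and $d_r^2=\E[a(Z)^2\mid Z\in J_r]$. Then $\sum_r\pi_rd_r^2=1$. Since $\sqrt p\,a\le1$, we also have $\|\sqrt p\,\Delta\|\le1$ and $p\bar d\ge p\bar a-2\eps$.

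\smallskip\noindent$\diamond$ \emph{The random vertex.} We draw a vertex $x$ with independent coordinates. If $z_i$ lies in a bounded interval, we give $x_i$ the mean $m_i$. Its variance is then $pa_i^2$ by Proposition~\ref{prop:fixed}(i), and we put $\beta_i=(x_i-m_i)/(\sqrt p\,a_i)$. Otherwise $x_i$ is uniform on $\{\mu-1,\mu+1\}$ and $\beta_i=x_i-\mu$. The $\beta_i$ have mean $0$ and variance $1$, and are bounded by a constant $K=K(\mu,\eps)$. The coordinates of $x-m-\sqrt p\,\Delta\beta$ are at most $2\eps$ in absolute value in the first case, and at most $3$ in the second. So for every outcome,
\begin{equation}\label{eq:round}
\|x-m-\sqrt p\,\Delta\beta\|\le4\eps\sqrt n .
\end{equation}
Let $\mathcal L$ be the sum of the ranges of $G_*$ and $I-\Pi$. Its dimension is bounded independently of $n$. Hence, with high probability, the projection of $\sqrt p\,\Delta\beta$ onto $\mathcal L$ has norm at most $\eps\sqrt n$.

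\smallskip\noindent$\diamond$ \emph{The rotation.} By adding a constant to $P$ and letting it tend to zero, we may assume $\bar P=\E P(G')>0$. The GOE law is invariant under conjugation by $\mathcal O$. By Markov's inequality and \eqref{eq:hyper}, with probability at least $1/2$ a GOE matrix $G_0$ satisfies
\[
\E_OP(OG_0O^T)\le4\bar P,\qquad\E_OP(OG_0O^T)^2\le4e^{2D}\bar P^2 .
\]
Fix such a $G_0$ that also has $\|G_0\|\le3$ and admits a frame $U$ as in Lemma~\ref{lem:frame}. We apply Lemma~\ref{lem:rotate} to the polynomial $O\mapsto P(OG_0O^T)/(4\bar P)$, of degree at most $2D$. The set $\mathcal A$ is defined by the event of Lemma~\ref{lem:frame} for $\theta$ and the projection bound for $\beta$. We obtain $O$, $\theta$, $\beta$ and the corresponding vertex $x$. The matrix $A=OG_0O^T$ satisfies
\[
P(A)\le48\bar P\exp(CD^{3/2}n^{-1/2}).
\]

It remains to check that $A\in\mathcal P$. Let $y=\sqrt p\,\Delta OU\theta$, so that $\|y\|\le\sqrt n$. As $O$ commutes with $\Delta$,
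\[
y^TAy\ge p(2\bar d-\eps)n\ge(2p\bar a-5\eps)n .
\]
We have $\|y-\sqrt p\,\Delta\beta\|\le9\eps\sqrt n$. So the projection $y'$ of $y$ onto $\mathcal L^\perp$ satisfies $\|y-y'\|\le10\eps\sqrt n$, and \eqref{eq:round} gives $\|x-m-y'\|\le23\eps\sqrt n$. Since $G_*y'=0$, $\Pi y'=y'$ and $\Pi m=0$,
\[
(m+y')^T\big(G_*+(1-\eps)\Pi A\Pi\big)(m+y')=m^TGm+(1-\eps)\,y'^TAy'\ge\big(2q\chi+2p\bar a-O(\eps)\big)n .
\]
The matrix on the left has norm at most $9$. Replacing $m+y'$ by $x$ therefore costs $O(\eps)n$, with a constant that depends only on $\mu$. By \eqref{eq:v}, $A\in\mathcal P$ for a suitable $C_\mu$.
\end{proof}

\section{Relaxations of subexponential size}\label{sec:relax}

The positive semi-definite rank of a non-negative matrix $M$ is the least $S$ such that $M_{ij}=\langle A_i,B_j\rangle$ with $A_i,B_j\succeq0$ of order $S$. Suppose that $M_{ij}$ is the value, at a point $j$ of a set of size $S$, of an affine function $i$ that is non-negative on this set. Then $\operatorname{rank}_{\rm psd}M\le S+1$ \citep{GPT13}; see also \citet[Theorem 2.4]{PP26}.

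A random element of $\{-1,1\}^N$ is \emph{$D$-wise uniform} if any $D$ of its coordinates are independent and uniform. The noise operator $T_\sigma$ multiplies the part of degree $k$ of a multilinear polynomial by $\sigma^k$. We use the following result of \citet[Main Theorem 1]{PP26}, which builds on \citet{KL26}.

\begin{fact}\label{fact:pp}
There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1$, and let $(\phi_i)$ and $(\psi_j)$ be finite families in $\{-1,1\}^N$, repetitions allowed, such that a uniformly chosen member of either family is $2d$-wise uniform. Let $f_j$ be polynomials of degree at most $d$ with $M_{ij}=f_j(\phi_i)\in[0,1]$ for all $i,j$. If $\E_j(T_{\rho^2}f_j)(\psi_j)\le-\delta$ for some $0<\rho<1$ and $\delta>0$, then
\[
\delta\exp\big(c_1d(1-\rho)^{3/2}\big)\le c_2(\operatorname{rank}_{\rm psd}M)^2 .
\]
\end{fact}

Its authors obtain their $2d$-wise uniform families from linear codes. For $(P)$ we obtain them from Proposition~\ref{prop:hide} by linear programming duality, using the freedom to take $\delta$ exponentially small. Planted instances were used earlier against linear formulations of random constraint satisfaction problems by \citet{BCR20}.

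\begin{theorem}\label{thm:relax}
For every $\eps_0>0$ there is $\alpha>0$ such that the following holds for large $n$. If $R\subseteq\W$ has size at most $e^{\alpha n}$ and contains $(x,xx^T)$ for every vertex $x$ of the box, then $\E V_R(G)\ge v-\eps_0$.
\end{theorem}

\begin{proof}
Choose $\eps\le1/4$ with $(C_\mu+3)\eps\le\eps_0$. Consider any sequence of sets $R\subseteq\W$, with $n\to\infty$, that contain the points $(x,xx^T)$ for all vertices $x$ and satisfy $\E V_R(G)<v-\eps_0$. It suffices to show that their size $S$ eventually exceeds $e^{\alpha n}$, with $\alpha$ depending only on $\mu$ and $\eps$.

By \eqref{eq:conc}, the conditional mean of $V_R(G)$ given the history has variance $O(1/n)$. So we can fix a typical sequence of histories along which this mean is at most $v-(C_\mu+2)\eps$. Put $v_0=v-(C_\mu+1)\eps$ and
\[
\mathcal C=\{A:\ V_R(G_*+\Pi A\Pi)<v_0,\ \|A\|<3\}.
\]
This set is open. By \eqref{eq:cond} and Gaussian concentration, $\Pr(G'\notin\mathcal C)\le e^{-\alpha_1n}$ for some $\alpha_1=\alpha_1(\mu,\eps)>0$. For each vertex $x$ define the affine function
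\[
f_x(A)=\frac{v_0-x^T(G_*+\Pi A\Pi)x/n}{K_1},\qquad K_1=v+9(\mu+1)^2 .
\]
On $\mathcal C$ it takes values in $[0,1]$. For each $A$ in the set $\mathcal P$ of Proposition~\ref{prop:hide}, some vertex $x$ has $f_x((1-\eps)A)\le-\eps/K_1$.

Let $d=\lfloor\alpha_2n\rfloor$, where $\alpha_2\le\min(\alpha_0/2,\alpha_1/5)$ will be chosen below, and fix a large $n$. Replace each of the independent standard Gaussian variables that define $G'$ by $L^{-1/2}$ times a sum of $L$ signs. This defines a matrix $A(\phi)$ that is linear in $\phi\in\{-1,1\}^N$, with $N=Ln(n+1)/2$. As $L\to\infty$ with $\phi$ uniform, $A(\phi)$ converges to $G'$ in law and in all moments.

\smallskip\noindent$\diamond$ \emph{Rows.} For large $L$ there is a $2d$-wise uniform law supported on $\{\phi:A(\phi)\in\mathcal C\}$. Otherwise, by separation, some polynomial $P$ of degree at most $2d$ has mean zero and is positive on this set. By \eqref{eq:hyper},
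\[
\|P\|_1=2\,\E\max(-P,0)\le2\|P\|_2\Pr(A(\phi)\notin\mathcal C)^{1/2}\le2e^{2d}(2e^{-\alpha_1n})^{1/2}\|P\|_1<\|P\|_1,
\]
a contradiction.

\smallskip\noindent$\diamond$ \emph{Columns.} Let $\delta_L$ be the largest probability of the event $A(\psi)\in\mathcal P$ under a $2d$-wise uniform law. By duality, $\delta_L=\E P_L$ for a polynomial $P_L$ of degree at most $2d$ that dominates the indicator of this event on $\{-1,1\}^N$. Average $P_L$ over the permutations within each group of $L$ signs. It becomes a polynomial of degree at most $2d$ in the entries of $A(\psi)$. By \eqref{eq:hyper}, $\|P_L\|_2\le e^{2d}$. The Gram matrix of the monomials converges to the Gaussian one, which is positive definite, so the coefficients of $P_L$ remain bounded. Along a subsequence they converge to those of a polynomial $P$, and $\delta_L\to\E P(G')$. Every symmetric matrix is a limit of matrices $A(\psi)$. Thus $P\ge0$ everywhere and $P\ge1$ on the open set $\mathcal P$. By Proposition~\ref{prop:hide}, there are arbitrarily large $L$ with
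\[
\delta_L\ge\tfrac1{50}\exp\big(-C(2d)^{3/2}n^{-1/2}\big).
\]

\smallskip\noindent$\diamond$ \emph{The rank.} Both laws solve linear programs with rational data. They can therefore be taken rational, and represented by finite families $(\phi_i)$ and $(\psi_j)$. If $A(\psi_j)\in\mathcal P$, let $f_j=f_x\circ A$ for a vertex $x$ with $f_x((1-\eps)A(\psi_j))\le-\eps/K_1$. Otherwise let $f_j=0$. The non-zero columns of $M=(f_j(\phi_i))$ list the values, at points $(x,xx^T)\in R$, of affine functions that are non-negative on $R$. Hence $\operatorname{rank}_{\rm psd}M\le S+1$.

With $\rho^2=1-\eps$ we have $T_{\rho^2}(f_x\circ A)(\psi)=f_x((1-\eps)A(\psi))$. Fact~\ref{fact:pp} now gives
\[
c_2(S+1)^2\ge\frac{\eps}{50K_1}\exp\Big(c_1(1-\rho)^{3/2}d-C(2d)^{3/2}n^{-1/2}\Big).
\]
For $\alpha_2$ small enough, the second term of the exponent is at most half of the first. Then $S>e^{\alpha n}$ for large $n$, with $\alpha=c_1(1-\rho)^{3/2}\alpha_2/5$.
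\end{proof}

\section{Branch-and-bound trees}\label{sec:branch}

Theorem~\ref{thm:relax} concerns a relaxation fixed in advance, whereas a tree depends on the instance. We remove this dependence by building one relaxation that is nearly as strong as all small trees at once. It is a lift-and-project construction in the manner of \citet{BCC93}, with added noise that makes deep nodes negligible. We state the result in the original variables.

\begin{theorem}\label{thm:main}
Fix $\ell<u$. Let $\mu=|\ell+u|/(u-\ell)$ and $v^*=\frac14(u-\ell)^2\,v(\mu)$, with $v(\mu)$ given by \eqref{eq:fixed} and \eqref{eq:v}.
\begin{enumerate}[(i)]
\item We have $z_{\rm Shor}/n^{3/2}\to-v^*$ in probability. There is $\gamma>0$ such that $z_{\rm opt}\ge-(v^*-\gamma)n^{3/2}$ with high probability.
\item For every $\eps>0$ there is $\alpha>0$ such that the following holds for large $n$ and every bounding scheme of size at most $e^{\alpha n}$. With probability at least $1-e^{-\alpha n}$, no tree that is based on the scheme and has at most $e^{\alpha n}$ leaves certifies a bound larger than $-(v^*-\eps)n^{3/2}$.
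\end{enumerate}
\end{theorem}

\begin{proof}
We use the normalization of Section~\ref{sec:schemes}. Part (i) follows from Proposition~\ref{prop:upper}, Theorem~\ref{thm:relax} with $R=\W$, and \eqref{eq:conc}.

For (ii), replace each $R(F)$ by $R(F)\cap\W$. Trees based on the old scheme are based on the new one, whose size we denote by $S$. Let $\eps$ be small. It suffices to find, in every tree under consideration, a face $F$ contained in a leaf with $V_{R(F)}(G)\ge v-O(\eps)$.

\smallskip\noindent$\diamond$ \emph{One relaxation for all trees.} For a vertex $x$, let $x'$ be obtained by moving each coordinate to the other end of its range, independently with probability $\eps$. There is an affine map $\mathcal N$ with $\mathcal N(x,xx^T)=\E(x',x'x'^T)$. In the coordinates $s=x-\mu\one$ and $\Sigma=Y-\mu(x\one^T+\one x^T)+\mu^2\one\one^T$ it is
\[
(s,\Sigma)\mapsto\big(\sigma s,\ \sigma^2\Sigma+(1-\sigma^2)I\big),\qquad\sigma=1-2\eps .
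\]
On $\W$ we have $\Sigma\succeq ss^T$ and $\operatorname{tr}\Sigma\le n$, so $\mathcal N$ changes $Y$ by at most $(8+4\mu)\eps n$ in trace norm.

Let $h=\lceil\alpha'n\rceil$. Define $R^*$ as the set of points of $\W$ for which there exist, for each face $F$ of codimension at most $h$, a weight $\pi_F\ge0$ and a point $p_F\in\pi_FR(F)$ such that:
\begin{itemize}
\item for the whole box, $\pi_F=1$ and $p_F$ is the image of the given point under $\mathcal N$;
\item $(\pi_F,p_F)=(\pi_{F'},p_{F'})+(\pi_{F''},p_{F''})$ whenever $F$ has codimension less than $h$ and $F',F''$ are opposite facets of $F$;
\item $\pi_F\le(1-\eps)^h$ whenever $F$ has codimension $h$.
\end{itemize}
For every vertex $x$ we have $(x,xx^T)\in R^*$, as we can take $\pi_F=\Pr(x'\in F)$ and $p_F=\E[(x',x'x'^T);\,x'\in F]$. Since $R(F)$ is non-empty and bounded, homogenizing its description expresses the conditions $\pi_F\ge0$ and $p_F\in\pi_FR(F)$ with size $S+1$. There are at most $(2en/h)^h$ faces. So $R^*$ has size at most $(2en/h)^h(S+2)+2n+1$.

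We choose $\alpha'$, and then $\alpha\le\eps\alpha'/2$, so small that Theorem~\ref{thm:relax} applies to $R^*$ with $\eps_0=\eps$. By \eqref{eq:conc}, after decreasing $\alpha$ if necessary, we have with probability at least $1-e^{-\alpha n}$
\[
V_{R^*}(G)\ge v-2\eps\qquad\text{and}\qquad\|G\|\le3 .
\]

\smallskip\noindent$\diamond$ \emph{Comparison with a tree.} Fix such a $G$ and a tree with at most $e^{\alpha n}$ leaves. We send faces down the tree, starting with the whole box at the root. Suppose that a face $F$ reaches a node that splits on $x_i$. If $x_i$ is fixed on $F$, we pass $F$ to a child that contains it. Otherwise we pass the two facets obtained by fixing $x_i$ to the two children. A face stops when it reaches a leaf or has codimension $h$. We obtain a family $\mathcal F$ of at most $e^{\alpha n}$ faces, each of which lies in a leaf or has codimension $h$.

For a point of $R^*$, the weights $\pi_F$ with $F\in\mathcal F$ add up to $1$, and the $p_F$ add up to its image under $\mathcal N$. The faces of codimension $h$ have total weight at most $e^{\alpha n}(1-\eps)^h=o(1)$. Let $V$ be the largest of $0$ and the values $V_{R(F)}(G)$ over the faces contained in a leaf. Then
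\[
v-2\eps\le V_{R^*}(G)\le V+3(\mu+1)^2\,o(1)+3(8+4\mu)\eps .
\]
Thus $V\ge v-O(\eps)>0$, as required.
\end{proof}

We can now answer the question of the introduction.

\begin{corollary}\label{cor:tri}
Consider branch-and-bound for $(P)$ with any of the bounds of Proposition~\ref{prop:cover}, where $k=o(n)$. This includes the ``Shor's plus RLT plus Triangle'' bound, with the General Triangle inequalities updated at every node.
\begin{enumerate}[(i)]
\item Let $N=e^{o(n)}$ and $\eps>0$. With high probability, every bound $z$ certified with at most $N$ nodes satisfies
\[
\frac{z-z_{\rm Shor}}{z_{\rm opt}-z_{\rm Shor}}\le\eps .
\]
\item For every small enough fixed $\eps>0$, certifying the optimum within relative error $\eps$ takes $e^{\Omega(n)}$ nodes with high probability, whatever the branching rule. With Shor's bound alone, $e^{O(n)}$ nodes suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
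The scheme of Proposition~\ref{prop:cover} has size $e^{o(n)}$, so (i) and the lower bound in (ii) follow from Theorem~\ref{thm:main}. For the upper bound, cut each range into $g$ equal parts. On each of the $g^n$ cells, Shor's relaxation forces $\operatorname{tr}(Y-xx^T)\le n(u-\ell)^2/(4g^2)$. Its error is at most $\|Q\|$ times this quantity, which is $O(n^{3/2}/g^2)$. Since $|z_{\rm opt}|$ is of order $n^{3/2}$, a constant $g$ is enough.
\end{proof}

\begin{corollary}\label{cor:sk}
For every $\eps>0$ there is $\alpha>0$ such that, with high probability, the sum-of-squares relaxation of degree $\alpha n$ of $\max\{x^TGx/n:x\in\{-1,1\}^n\}$ has value at least $2-\eps$.
\end{corollary}

\begin{proof}
For $\mu=0$ we have $v=2$. The relaxation of degree $2k$ has size $\sum_{i\le k}\binom ni$, and its moments of degree at most two lie in $\W$. Apply Theorem~\ref{thm:relax} and \eqref{eq:conc}.
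\end{proof}

The maximum in Corollary~\ref{cor:sk} tends to twice the Parisi constant, about $1.526$ \citep{Tal06}. The corollary raises the degree $n^\delta$ of \citet{GJJPR20} to the optimal order, since the hierarchy is exact at degree $2n$.

\section{Conclusion}\label{sec:conc}

On large dense Gaussian instances of $(P)$, Shor's relaxation already gives, to first order, the best bound that can be obtained from the ranges of the variables at subexponential cost. The McCormick and General Triangle inequalities, their extensions to more variables, and their updates in the tree affect only lower-order terms. This is compatible with their success in experiments, because our statements are asymptotic and we have not estimated the dimension at which they take over.

The results have three limits. The proof uses the rotational invariance of the Gaussian law, so it does not cover other distributions of the coefficients. It does not treat additional quadratic constraints. Finally, the sets $R(F)$ and the branching directions do not depend on the objective. Theorem~\ref{thm:main} shows that a relaxation-based method can improve on Shor's bound at subexponential cost only by leaving this last setting, for instance through optimality conditions or by branching along directions computed from $Q$.

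\end{document}
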